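# Probation and Permanent Deception: Selective Disclosure to a Rational Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forward-looking Bayesian agent chooses repeatedly between two bandit arms. He receives verifiable evidence from a sender who is either unbiased or censors in favor of one arm. Neither player commits, and strategies are unrestricted. Our main result solves the game in which the agent can check the sender at any time by experimenting. It assumes two states, a known sender-preferred arm, public experimental outcomes, and an ample supply of favorable evidence. If bias arises only when the preferred arm is inferior, then generically every equilibrium has the same outcome against a biased sender. The agent experiments until his own likelihood ratio reaches an explicit threshold and, if it does, chooses the inferior arm forever. No test of the sender's record would serve him better. For nonarithmetic signals and patient players, the overall probability of permanent deception is asymptotically independent of how rare biased senders are. We also study an agent who cannot check the sender, allowing any finite number of states.

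**Keywords:** selective disclosure, verifiable information, reputation, bandit problems, dynamic games, optimal stopping.

## 1 Introduction

A listener who doubts a source has two defenses. He can inspect its record for signs of selection, and he can gather evidence of his own. A government that follows a think tank's advice can ask whether the published studies look too good, and it can try the alternative policy for a while. One might expect a rational listener with both defenses and unlimited time to find out eventually that he is being misled.

Ba, Dmitriev, Hang and Papazyan (2025), henceforth BDHP, ask when a biased sender can mislead a suspicious agent forever. They show that omitting evidence can suffice. Their agent is myopic and switches between two models by a Bayes factor rule, and their sender commits to a stationary disclosure rule. When the agent observes the arm he activates, they regard the probability of deception as analytically out of reach and simulate it. They leave countermeasures to future work.

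We ask what happens when the agent uses the best countermeasure there is. He is Bayesian and forward-looking, and he understands how the sender behaves in every state. The sender cannot commit and may censor in any history-dependent way. We study Nash equilibria in both of BDHP's information environments.

Proposition 1 concerns an agent who cannot check the sender's evidence. For generic priors on any finite state space, a finite selection problem identifies states in which a patient sender obtains her inferior arm almost all of the time, in every equilibrium. If she is never biased when her arm is superior, she almost never obtains it in the other states where it is inferior.

Proposition 2, the main result, concerns an agent who can check her in any period by activating the other arm. There are two states, the sender-preferred arm has a known payoff, and the agent's experimental outcomes are public. The biased sender finds her most favorable evidence at least as often as an unbiased sender finds any evidence. Provided bias is at least as likely when her arm is inferior, the following *probation* policy is part of an equilibrium. The agent experiments until his own likelihood ratio reaches a threshold, which solves one explicit equation. From then on he takes reports at face value. He would resume experimenting if the reports looked bad, or if they looked suspiciously good. The biased sender ensures that neither ever happens.

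When bias arises only in the state where her arm is inferior, this outcome is generically the same in *every* equilibrium. The agent could not do better even by committing to statistical tests, random audits or punishments. The probability of permanent deception is then exactly a first-passage probability of a random walk. It is always positive, and it equals one when the threshold is met at the outset.

Proposition 3 shows that making biased senders rarer does little for a patient agent in this setting. He shortens probation by just enough to offset the improvement. For nonarithmetic signals, the overall probability that he is permanently deceived is asymptotically the probability that he would settle on the inferior arm with no sender at all.

**Related Literature** BDHP and Ko (2025) study persuasion of agents who switch models as in Ba (2024). We keep BDHP's disclosure technology and replace the switching rule with equilibrium inference.

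In Benabou and Laroque (1992) and Cripps, Mailath and Samuelson (2004), false reputations eventually disappear. Here one survives because the agent's choice shuts off the data that would expose it, as in Rothschild (1974). Unlike Rothschild's agent, ours keeps receiving reports and stands ready to act on them. The closest dynamic games are Sun (2024), on censorship of Poisson news, and Ekmekci et al. (2022), on costly manipulation of a Brownian signal. Their uninformed player decides when to end a relationship. Ours can move back and forth between a manipulable source and a costly reliable one. That he checks first and never again is a conclusion of the analysis.

Proposition 1 is a dynamic, all-equilibria counterpart to static results on persuasion with evidence (Glazer and Rubinstein, 2006; Hart, Kremer and Perry, 2017). Sher (2014) links such problems to network flows. Gao (2023) studies imitation with large datasets, and Dziuda (2011) studies disclosure with an honest type. Dworczak and Smolin (2026) use minimax reasoning for static advice from a possibly adversarial source, and our uniqueness argument also rests on a zero-sum structure.

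The proof of Proposition 2 borrows three ideas. Keener (1985) solved the two-state bandit without a strategic sender using ladder variables, and Lemma 1 is a form of his threshold result. Writing stopping values in terms of a running maximum goes back to Darling, Liggett and Taylor (1972); see also Bank and Föllmer (2003). The sender's rule adapts Jamshidian's (1989) decomposition of an option on a portfolio into options with a common exercise boundary.

## 2 Model

### 2.1 Preliminaries

**Objective environment** Time is $t=0,1,\dots$. A state $\theta$ is drawn from a full-support prior $p$ on a finite set. Each period, Agent activates arm $a_1$ or $a_2$. The expected payoff of $a_2$ exceeds that of $a_1$ by $\Delta_\theta$. The state is *good* if $\Delta_\theta>0$ and *bad* if $\Delta_\theta<0$. Both kinds of state exist.

**Signals** Agent's own signal $y$, the outcome of $a_1$, has law $f_\theta$. Sender's evidence $x$ has law $e_\theta$. These laws have full support on finite sets, and distinct states have distinct pairs $(f_\theta,e_\theta)$. All draws are independent given $\theta$. Sections 3.1 and 3.2 specify when each signal is available. Agent observes nothing besides his signals and Sender's reports.

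**Sender types** Sender knows $\theta$ and her type. In state $\theta$ she is *biased* with probability $\varepsilon_\theta<1$, where $\varepsilon_\theta>0$ in bad states. When evidence is available, an *unbiased* Sender finds it with probability $\hat\gamma>0$ and always discloses it. A biased Sender finds it with probability $\gamma\in(\hat\gamma,1]$ and may conceal it. She can therefore disclose each $x$ with any probability up to $\gamma e_\theta(x)$. A *report* is a disclosed $x$ or silence. Signals and reports arrive after the period's action.

**Preferences** Fix $\delta\in(0,1)$ and let
$$A=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf 1\{\text{Agent activates }a_2\text{ in period }t\}.$$
Agent maximizes $\mathbb E[\Delta_\theta A]$. A biased Sender maximizes the expectation of $A$, which we denote by $v_\theta$. It is convenient to combine probabilities and stakes into *weights*
$$u_\theta=|\Delta_\theta|\,p(\theta)(1-\varepsilon_\theta),\qquad w_\theta=|\Delta_\theta|\,p(\theta)\,\varepsilon_\theta .$$
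Bayesian updating multiplies each weight by the likelihood of the observation.

**Equilibrium** Strategies may be random and may depend on everything a player has seen. Equilibrium means Bayesian Nash equilibrium. One exists because moves and signals are finite and payoffs are discounted (Fudenberg and Levine, 1983).

### 2.2 Discussion of the Model

**Rationality.** BDHP's two subjective models are our two types. Agent's prior over them is correct, as is his conjecture about Sender's strategy. None of his mistakes comes from misspecification.

**Bias and the state.** Our sharpest conclusions assume $\varepsilon_\theta=0$ in good states, so that a source is compromised only when there is something to hide. The biased Sender's interests are then directly opposed to Agent's. Propositions 1(i), 2(i) and 3(i) also cover bias that is independent of the state.

**Solution concept.** Statements about every Nash equilibrium apply to every refinement. They do not depend on stationarity or on off-path beliefs.

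## 3 Analysis

If Sender is known to be unbiased, Agent's observations identify the state in both environments below, and he eventually chooses the better arm. Any lasting mistake is due to the possibility of censorship.

### 3.1 Environment: Agent Cannot Check Sender

Suppose that both $y$ and $x$ are available in every period, whichever arm is active, and that Sender does not see Agent's choices. In BDHP's baseline, $x$ is the outcome of $a_2$.

**Definition 1.** A bad state $\theta$ *can imitate* a good state $\nu$ if $f_\theta=f_\nu$ and $\hat\gamma e_\nu(x)\le\gamma e_\theta(x)$ for all $x$.

The inequality is BDHP's feasibility condition. For a set $N$ of good states, let $\Gamma(N)$ be the bad states that can imitate some member of $N$. Define
$$F(N)=\sum_{\nu\in N}u_\nu-\sum_{\theta\in\Gamma(N)}w_\theta .$$
This is Agent's gain from believing the claims in $N$, net of his loss to all who can fake them.

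**Proposition 1.** *Suppose $F$ has a unique maximizer $N^*$. There is a constant $C$, independent of $\delta$, such that the following hold in every equilibrium.*

*(i) $v_\theta\ge1-C(1-\delta)$ for every $\theta\in\Gamma(N^*)$.*

*(ii) If $\varepsilon_\nu=0$ in all good states, then $v_\theta\le C(1-\delta)$ for every bad $\theta\notin\Gamma(N^*)$.*

**Example 1.** Take Bernoulli arms with success rates $(\mu_1,\mu_2)$. For a given $\mu_1$, a bad rate $\mu_2$ can imitate a good rate $\hat\mu_2$ exactly when $\hat\gamma\hat\mu_2\le\gamma\mu_2$. Higher claims have fewer imitators, so $N^*$ consists of the claims above a cutoff for each $\mu_1$. BDHP's sender succeeds by keeping her claim moderate. In equilibrium, the moderate claims are the first to lose credibility.

### 3.2 Environment: Agent Can Check Sender

Now let there be one good state $G$ and one bad state $B$, with $f_G\ne f_B$ and $e_G\neq e_B$. If Agent activates $a_1$, both players observe $y$. If he activates $a_2$, evidence $x$ is available to Sender. Actions are public.

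With $e_\theta=f_\theta$, Sender reports on the idle arm, as in BDHP's second environment with a known $a_2$. We omit observations about $a_2$, which say nothing about the state. If its outcomes did differ between the two states, using it forever would reveal the truth.

Let $x^\circ$ maximize $e_G(x)/e_B(x)$. We say that evidence is *ample* if
$$\hat\gamma\le\gamma\, e_B(x^\circ). \tag{1}$$
For Bernoulli arms, (1) says that the biased Sender sees $a_1$ fail at least as often as the unbiased Sender sees anything.

Let $\Lambda_n$ be the likelihood ratio of $G$ to $B$ from $n$ own signals. Let $L_n$ be the likelihood ratio from $n$ reports of an unbiased Sender, with silence contributing a factor of one. Set $\Lambda_0=L_0=1$. Let $T$ and $T'$ be independent of each other and of all signals, with $\Pr(T\ge n)=\Pr(T'\ge n)=\delta^n$. Unless indicated otherwise, probabilities and expectations are now taken in state $B$. Define
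$$M=\max_{0\le n\le T}\Lambda_n,\qquad I=\min_{0\le n\le T'}L_n,\qquad m=\mathbb E M,\qquad \iota=\mathbb E I .$$
The variables $M$ and $I$ are independent, $1\le m\le 1/(1-\delta)$, and $1-\delta\le\iota<1$. The solution is built from the function
$$\varphi(g,h)=\mathbb E\left[\left(\frac{gI}{m\iota}-h\right)^{+}\right],\qquad g,h\geq 0. \tag{2}$$
It is convex, homogeneous of degree one, nondecreasing in $g$ and nonincreasing in $h$. It is positive exactly when $g>m\iota h$.

**Lemma 1.** *If Sender is known to be unbiased and the weights on $G$ and $B$ are $(g,h)$, Agent's value is $U(g,h)=\mathbb E\,\varphi(gM,h)$. Arm $a_2$ is optimal when $g\ge m\iota h$, and $a_1$ is optimal when $g\le m\iota h$.*

The *credulous rule* activates $a_2$ if and only if the current unbiased weights satisfy $u_G>m\iota u_B$.

Given the initial weights, let $s^*$ solve
$$\varphi(s^*u_G,u_B)+\frac{s^*w_G}{m}=w_B. \tag{3}$$
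The left side is convex and nondecreasing in $s^*$, starts at zero and is unbounded, so the solution is unique. Write
$$\tau_s=\inf\{n\ge0:\Lambda_n\ge s\},\qquad P(s)=\Pr(\tau_s<\infty),\qquad \tau^*=\tau_{s^*}.$$

**Definition 2.** Under *probation*, Agent activates $a_1$ in periods $t<\tau^*$ and follows the credulous rule from period $\tau^*$ on.

**Proposition 2.** *Consider the following outcome.*

> *(D) Against a biased Sender, Agent almost surely activates $a_1$ before $\tau^*$ and $a_2$ in every period from $\tau^*$ on. From $\tau^*$ on, his posterior odds of $G$ against "$B$ and biased" never fall below $m|\Delta_B|/\Delta_G$.*

*(i) If evidence is ample and $\varepsilon_G\le\varepsilon_B$, there is an equilibrium in which Agent uses probation and (D) holds.*

*(ii) If evidence is ample and $\varepsilon_G=0$, all equilibria give Agent the same payoff, and he cannot raise it by committing to any strategy. If in addition $s^*$ is not a possible value of any $\Lambda_n$, then (D) holds in every equilibrium.*

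*(iii) Suppose $x$ is binary, evidence is not ample, and $\varepsilon_G=0$. Then in no equilibrium does the biased Sender reach, with positive probability, a history after which she obtains $a_2$ in every period with probability one.*

For given $(u_G,u_B)$, the extra condition in (ii) excludes only countably many values of $w_B$. Under (D), a biased Sender in the bad state misleads Agent forever with probability exactly $P(s^*)$. This probability is always positive, and it equals one if and only if $s^*\le1$. Part (iii) shows that (1) is sharp for binary evidence.

Sender's equilibrium behavior after probation is simple. She speaks with probability $\hat\gamma$, just as an unbiased Sender would. When she speaks, she shows $x$ with probability proportional to
$$\varphi\big(u_Ge_G(x),\,u_Be_B(x)\big),$$
evaluated at the current weights.

To see why this works, take $\varepsilon_G=0$. By (3), $\varphi(u_G,u_B)$ is the most suspicion, measured by $w_B$, that Agent tolerates without checking. Each report divides the existing suspicion among its possible realizations. Since $\varphi$ is convex and homogeneous, total tolerance across those realizations is at least the current tolerance. Sender divides suspicion in proportion to tolerance, so it never exceeds tolerance at any later date.

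It is less obvious that Agent gains nothing by listening before he finishes checking. If he tries, Sender divides suspicion so that every piece of evidence she might disclose leaves him needing the *same* further experiment. Better news is exactly offset by greater suspicion. Listening cannot guide his experiment, and it only delays it.

**Example 2.** Let $a_1$ succeed with probability $2/3$ in $B$ and $1/3$ in $G$, and let $a_2$ succeed with probability $1/2$. Take $e_\theta=f_\theta$, equally likely states, $\gamma=1$, $\hat\gamma=1/3$, $\varepsilon_G=0$ and $\delta=0.99$. Then $\Pr(M\ge2^j)=r^j$ and $\Pr(I\le2^{-j})=\hat r^{\,j}$, where $r,\hat r\in(0,1)$ solve
$$r=\delta\left(\tfrac13+\tfrac23r^2\right),\qquad \hat r=\delta\left(\tfrac29+\tfrac23\hat r+\tfrac19\hat r^2\right).$$
This gives $m\approx17.97$ and $\iota\approx0.144$. For $\varepsilon_B=0.5$, $0.1$ and $0.01$, probation ends when failures of $a_1$ exceed successes by $4$, $3$ and $2$. A biased Sender misleads Agent forever with probability $1/16$, $1/8$ and $1/4$, respectively.

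Rarer deceivers thus succeed more often. To measure the net effect, consider an Agent with no Sender. Lemma 1 applies with $I\equiv1$, and it is optimal for him to abandon $a_1$ at $\tau_{s_0}$, where
$$s_0=m\,\frac{u_B+w_B}{u_G+w_G}.$$
In the bad state he settles on the wrong arm with probability $P(s_0)$. Call own signals *nonarithmetic* if the numbers $\log(f_G(y)/f_B(y))$ are not all integer multiples of one number.

**Proposition 3.** *Suppose own signals are nonarithmetic, and let $\delta\to1$ with all other parameters fixed.*

*(i) If evidence is ample and $\varepsilon_G\le\varepsilon_B$, the probability $\varepsilon_BP(s^*)$ of permanent deception in the bad state under (D) satisfies*
$$\varepsilon_BP(s^*)/P(s_0)\to1 .$$

*(ii) Suppose $\varepsilon_G=0$, and replace (1) by the weaker condition that $\hat\gamma e_G(x)\le\gamma e_B(x)$ for all $x$. Then, for any selection of equilibria,*
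$$\varepsilon_Bv_B/P(s_0)\to1 .$$

The benchmark $P(s_0)$ depends neither on $\varepsilon_B$ nor on Sender's evidence. In the patient limit, halving the share of biased senders doubles each one's success. Part (ii) extends this conclusion, for discounted payoffs, to every case in which BDHP's imitation strategy is feasible.

## 4 Concluding Remarks

Permanent deception by omission does not require a misspecified or myopic agent. In the setting of Proposition 2(ii), it occurs even though Agent understands Sender's strategy and can check her whenever he likes. His best countermeasure is to gather independent evidence before he starts listening. Once he listens, a biased Sender keeps her record both encouraging and believable forever.

Our exact solution does not cover experimentation with more than two states, private experimental outcomes, or evidence that is not ample. In particular, it does not compute the probability that BDHP simulate for a Bayes factor agent with two uncertain arms. With several good states, we expect that Agent can gain by making Sender choose a story before he tests it. Finding the best such policy is a natural next question.

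## References

**Ba, Cuimin**, "Robust Misspecified Models and Paradigm Shift," Working Paper, 2024.

**Ba, Cuimin, Danil Dmitriev, Victoria Hang, and Freddie Papazyan**, "Strategically Controlling Worldviews," Working Paper, February 3, 2025.

**Bank, Peter and Hans Föllmer**, "American Options, Multi-armed Bandits, and Optimal Consumption Plans: A Unifying View," in *Paris-Princeton Lectures on Mathematical Finance 2002*, Springer, 2003.

**Benabou, Roland and Guy Laroque**, "Using Privileged Information to Manipulate Markets: Insiders, Gurus, and Credibility," *Quarterly Journal of Economics*, 1992, *107* (3), 921–958.

**Cripps, Martin, George Mailath, and Larry Samuelson**, "Imperfect Monitoring and Impermanent Reputations," *Econometrica*, 2004, *72* (2), 407–432.

**Darling, Donald, Thomas Liggett, and Howard Taylor**, "Optimal Stopping for Partial Sums," *Annals of Mathematical Statistics*, 1972, *43* (4), 1363–1368.

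**Dworczak, Piotr and Alex Smolin**, "Robust Trust," Working Paper, 2026.

**Dziuda, Wioletta**, "Strategic Argumentation," *Journal of Economic Theory*, 2011, *146* (4), 1362–1397.

**Ekmekci, Mehmet, Leandro Gorno, Lucas Maestri, Jian Sun, and Dong Wei**, "Learning from Manipulable Signals," *American Economic Review*, 2022, *112* (12), 3995–4040.

**Feller, William**, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

**Fudenberg, Drew and David Levine**, "Subgame-Perfect Equilibria of Finite- and Infinite-Horizon Games," *Journal of Economic Theory*, 1983, *31* (2), 251–268.

**Gao, Ying**, "Inference from Selectively Disclosed Data," arXiv:2204.07191, 2023.

**Glazer, Jacob and Ariel Rubinstein**, "A Study in the Pragmatics of Persuasion: A Game Theoretical Approach," *Theoretical Economics*, 2006, *1* (4), 395–410.

**Hart, Sergiu, Ilan Kremer, and Motty Perry**, "Evidence Games: Truth and Commitment," *American Economic Review*, 2017, *107* (3), 690–713.

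**Jamshidian, Farshid**, "An Exact Bond Option Formula," *Journal of Finance*, 1989, *44* (1), 205–209.

**Keener, Robert**, "Further Contributions to the 'Two-Armed Bandit' Problem," *Annals of Statistics*, 1985, *13* (1), 418–422.

**Ko, Hyeonggyun**, "Persuasion in the Long Run: When History Matters," arXiv:2508.01662, 2025.

**Rothschild, Michael**, "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 1974, *9* (2), 185–202.

**Sher, Itai**, "Persuasion and Dynamic Communication," *Theoretical Economics*, 2014, *9* (1), 99–136.

**Sun, Yiman**, "A Dynamic Model of Censorship," *Theoretical Economics*, 2024, *19* (1), 29–60.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Fix an equilibrium. Let $P^{ub}_\theta$ and $P^b_\theta$ be the laws of play in state $\theta$ with an unbiased and a biased Sender. For a finite record $H$ of signals and reports, let $a(H)$ be the probability that Agent next activates $a_2$, and set
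$$S(H)=\sum_\theta\operatorname{sgn}(\Delta_\theta)\left[u_\theta P^{ub}_\theta(H)+w_\theta P^b_\theta(H)\right].$$
Agent's choices affect nobody's information, so optimality requires
$$(1-a(H))S(H)\le0\le a(H)S(H). \tag{4}$$

Let $K_t$ be the set of length-$t$ records whose frequencies of signals and reports lie within $\eta$ of their means under $P^{ub}_\nu$, for some $\nu\in N^*$. For small $\eta>0$, Hoeffding's inequality gives $C_0$ and $\beta<1$, independent of $\delta$ and of the strategies, such that each of the following is at most $C_0\beta^t$:

- $P^{ub}_\nu(K_t^c)$ for $\nu\in N^*$;
- $P^{ub}_\theta(K_t)$ for $\theta\notin N^*$;
- $P^b_\theta(K_t)$ for bad $\theta\notin\Gamma(N^*)$.

For the last bound, fix $\nu\in N^*$. Either $f_\theta\ne f_\nu$, or $\gamma e_\theta(x)<\hat\gamma e_\nu(x)$ for some $x$. In the latter case, Sender cannot disclose $x$ more often than she finds it.

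Let $r_\nu$ be the expectation of $1-A$ under $P^{ub}_\nu$. If $\theta$ can imitate $\nu$, the biased Sender can reproduce that law exactly, so
$$v_\theta\ge1-r_\nu. \tag{5}$$
Let $\kappa=\min_{N\ne N^*}[F(N^*)-F(N)]>0$.

*(i)* Sum the first inequality in (4) over $K_t$, dropping the nonnegative terms from good types other than unbiased ones in $N^*$. Then sum over $t$ with weights $(1-\delta)\delta^t$. For a constant $C_1$ independent of $\delta$ and of the equilibrium,
$$\sum_{\nu\in N^*}u_\nu r_\nu-\sum_{\theta\in\Gamma(N^*)}w_\theta(1-v_\theta)\le C_1(1-\delta).$$
By (5), $1-v_\theta$ is at most the smallest $r_\nu$ among the states in $N^*$ that $\theta$ can imitate. The left side is therefore at least
$$\int_0^1\Big[F(N^*)-F\big(\{\nu\in N^*:r_\nu\le z\}\big)\Big]dz\ \ge\ \kappa\max_{\nu\in N^*}r_\nu .$$
Together with (5), this proves (i).

*(ii)* Summing the second inequality in (4) over $K_t^c$ and then over $t$ gives, in the same way,
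$$\sum_{\text{bad }\theta\notin\Gamma(N^*)}w_\theta v_\theta-\sum_{\text{good }\nu\notin N^*}u_\nu(1-r_\nu)\le C_2(1-\delta). \tag{6}$$
A bad $\theta\notin\Gamma(N^*)$ can imitate only states outside $N^*$. By (5), the left side of (6) is at least
$$\int_0^1\Big[F(N^*)-F\big(N^*\cup\{\text{good }\nu:1-r_\nu>z\}\big)\Big]dz\ \ge\ \kappa\max_{\text{good }\nu\notin N^*}(1-r_\nu),$$
where an empty maximum is zero. Hence the second sum in (6) is $O(1-\delta)$, and so is the first. ∎

### A.2 Proof of Lemma 1

*Proof.* On $\{T\ge1\}$ let $M_1=\max_{1\le n\le T}\Lambda_n$. Conditional on this event, $M_1$ is distributed as $\Lambda_1M'$, where $M'$ is an independent copy of $M$. Since $\varphi$ is nonnegative and nondecreasing in $g$,
$$\varphi(gM,h)=\max\big\{\varphi(g,h),\ \mathbf 1\{T\ge1\}\varphi(gM_1,h)\big\}.$$
So $U(g,h)=\mathbb E\varphi(gM,h)$ satisfies
$$U(g,h)\ge\delta\,\mathbb E\,U(g\Lambda_1,h), \tag{7}$$
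with equality when $\varphi(g,h)=0$, that is, when $g\le m\iota h$.

Next, $\mathbb E[MI]=m\iota$ implies
$$V(g,h):=U(g,h)-(g-h)=\mathbb E\,\chi(gI,h),\qquad\text{where}\quad\chi(g,h)=\mathbb E\left[\left(h-\frac{gM}{m\iota}\right)^+\right].$$
Both $\chi$ and $V$ are nonnegative and nonincreasing in $g$, and $\chi(g,h)=0$ when $g\ge m\iota h$. The same argument applied to the running minimum gives $V(g,h)\ge\delta\,\mathbb EV(gL_1,h)$, with equality when $g\ge m\iota h$. Since $\mathbb EL_1=1$, this reads
$$U(g,h)\ge(1-\delta)(g-h)+\delta\,\mathbb E\,U(gL_1,h). \tag{8}$$

By homogeneity, the right sides of (7) and (8) are the values of activating $a_1$ and $a_2$ with continuation value $U$. Thus $U$ solves the Bellman equation. Since $0\le U\le g$, it is the value function. The argument also applies to uninformative reports, for which $I\equiv1$. ∎

### A.3 Proof of Proposition 2

*Proof.* For weights $\omega=(u_G,u_B,w_G,w_B)$ with $u_G,u_B>0$ and $w_G,w_B\ge 0$, define
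$$\Psi_\omega(s)=\varphi(su_G,u_B)+\frac{sw_G}{m}-w_B,\qquad W(\omega)=\mathbb E\big[\Psi_\omega(M)^+\big],$$
$$J_\omega(z)=\mathbb E\,\Psi_\omega(zM)=U(zu_G,u_B)+zw_G-w_B .$$
All three are homogeneous of degree one in $\omega$, and $\Psi_\omega$ is continuous and nondecreasing. The number $J_\omega(1)$ is Agent's payoff if he follows the credulous rule and a biased Sender obtains $a_2$ forever. Write $\omega_0$ for the initial weights. Steps 2 to 5 assume (1).

**Step 1: The value of probation.** We have $\{\tau_s\le T\}=\{M\ge s\}$. On this event $M=\Lambda_{\tau_s}M'$, where $M'$ is an independent copy of $M$, by the strong Markov property and the memorylessness of $T$. Counting terms with $\tau_s=\infty$ as zero, we obtain
$$\mathbb E\big[\delta^{\tau_s}J_\omega(\Lambda_{\tau_s})\big]=\mathbb E\big[\mathbf 1\{M\ge s\}\Psi_\omega(M)\big]\le W(\omega). \tag{9}$$
Equality holds if $\Psi_\omega(s)=0$. It also holds if $s=1$ and $\Psi_\omega(1)\ge0$. Since $M\ge1$ and $\Pr(M=1)>0$,
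$$W(\omega)\ge J_\omega(1),\quad\text{with equality if and only if }\Psi_\omega(1)\ge0. \tag{10}$$

Suppose $w_G=0<w_B$. The worst a biased Sender can do to probation is to obtain $a_2$ in every period after it ends. By Lemma 1 and (9), probation started from $\omega$ therefore *guarantees* $W(\omega)$ against every Sender strategy.

**Step 2: Sender's strategy.** Suppose Agent activates $a_2$ when the weights are $\omega$. Put
$$\varphi_x(s)=\varphi\big(su_Ge_G(x),u_Be_B(x)\big),\qquad\bar\varphi(s)=\sum_x\varphi_x(s),\qquad k(s)=w_B-\frac{sw_G}{m}.$$
Let $\hat s$ be the smallest $s\ge1$ with $\bar\varphi(s)\ge k(s)$. Set $q_x=\varphi_x(\hat s)/\bar\varphi(\hat s)$, and let $q$ be the point mass at $x^\circ$ if $\bar\varphi(\hat s)=0$. Under the strategy $\sigma^*$, a biased Sender in either state discloses $x$ with probability $\hat\gamma q_x$.

This is feasible. By homogeneity and monotonicity,
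$$\varphi_x(s)=e_G(x)\,\varphi\!\left(su_G,u_B\frac{e_B(x)}{e_G(x)}\right)\le\frac{e_G(x)}{e_G(x^\circ)}\,\varphi_{x^\circ}(s).$$
Hence $q_x\le e_G(x)/e_G(x^\circ)\le e_B(x)/e_B(x^\circ)$. Condition (1) gives $\hat\gamma\le\gamma e_B(x^\circ)\le\gamma e_G(x^\circ)$, so $\hat\gamma q_x\le\gamma e_\theta(x)$ in both states.

Under $\sigma^*$ the weights are a function of the public history. Silence turns $\omega$ into $(1-\hat\gamma)\omega$, a disclosure $x$ turns it into $\hat\gamma\omega_x$, and an own signal $y$ turns it into $\omega^y$, where
$$\omega_x=\big(u_Ge_G(x),\,u_Be_B(x),\,w_Gq_x,\,w_Bq_x\big),$$
$$\omega^y=\big(u_Gf_G(y),\,u_Bf_B(y),\,w_Gf_G(y),\,w_Bf_B(y)\big).$$
For every $x$,
$$\Psi_{\omega_x}(\hat s)=q_x\big[\bar\varphi(\hat s)-k(\hat s)\big]\ge0,\quad\text{with equality if }\hat s>1. \tag{11}$$
By Step 1, the single stopping time $\tau=\tau_{\hat s}$ is therefore optimal after every disclosure:
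$$W(\omega_x)=\mathbb E\big[\delta^\tau J_{\omega_x}(\Lambda_\tau)\big]\quad\text{for all }x. \tag{12}$$

**Step 3: Against $\sigma^*$, Agent obtains at most $W(\omega_0)$.** Consider $a_1$ first. Since $\Psi_{\omega^y}(s)=f_B(y)\Psi_\omega\big(sf_G(y)/f_B(y)\big)$, with $M_1$ as in A.2 we have
$$\delta\sum_yW(\omega^y)=\mathbb E\big[\mathbf 1\{T\ge1\}\Psi_\omega(M_1)^+\big]\le W(\omega). \tag{13}$$

Now consider $a_2$. Apply (8) at $(zu_G,u_B)$ and separate silence from disclosure. This gives
$$\delta\hat\gamma\sum_xU\big(zu_Ge_G(x),u_Be_B(x)\big)\le\delta\hat\gamma\,U(zu_G,u_B)+(1-\delta)V(zu_G,u_B).$$
Adding $\delta\hat\gamma(zw_G-w_B)$ to both sides,
$$\delta\hat\gamma\sum_xJ_{\omega_x}(z)\le\delta\hat\gamma J_\omega(z)+(1-\delta)V(zu_G,u_B).$$
Set $z=\Lambda_\tau$, multiply by $\delta^\tau$ and take expectations. Here $\Lambda_\tau\ge1$ whenever $\tau<\infty$, and $V$ is nonnegative and nonincreasing in its first argument. So (9) and (12) give
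$$\delta\hat\gamma\sum_xW(\omega_x)\le\delta\hat\gamma W(\omega)+(1-\delta)V(u_G,u_B).$$
Adding the flow payoff and the continuation after silence yields
$$\begin{aligned}&(1-\delta)(u_G+w_G-u_B-w_B)+\delta(1-\hat\gamma)W(\omega)+\delta\hat\gamma\sum_xW(\omega_x)\\&\qquad\le W(\omega)-(1-\delta)\big[W(\omega)-J_\omega(1)\big].\end{aligned} \tag{14}$$

Let $\Pi(\alpha,\sigma)$ be Agent's payoff when he uses $\alpha$ and Sender uses $\sigma$. For a public history $H$ of length $|H|$, let $\omega(H)$ be its weights under $\sigma^*$. Let $\alpha_2(H)$ be the product of the probabilities with which $\alpha$ takes the actions in $H$ and then $a_2$. Iterating (13) and (14), and using $W\ge0$, gives
$$\Pi(\alpha,\sigma^*)\le W(\omega_0)-(1-\delta)\sum_H\delta^{|H|}\alpha_2(H)\big[W(\omega(H))-J_{\omega(H)}(1)\big]. \tag{15}$$
Every bracket is nonnegative by (10).

**Step 4: Part (i).** Call $\omega$ *trusting* if $\varphi(u_G,u_B)>0$ and $\Psi_\omega(1)\ge0$. At trusting weights, the credulous rule selects $a_2$.

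The weights at $\tau^*$ are trusting. Indeed, $\Psi_\omega(1)$ is then a positive multiple of $\Psi_{\omega_0}(\Lambda_{\tau^*})\ge0$. If $\varphi(u_G,u_B)$ were zero, this would imply $w_G/w_B\ge m$. The inequality $u_G/u_B\ge w_G/w_B$ holds initially because $\varepsilon_G\le\varepsilon_B$, and own signals preserve it. We would then have $u_G/u_B\ge m>m\iota$, contradicting $\varphi(u_G,u_B)=0$.

Trusting weights remain trusting after any report the biased Sender makes. Silence only rescales them. For disclosures, convexity and homogeneity give $\bar\varphi(1)\ge\varphi(u_G,u_B)\ge k(1)$. So $\hat s=1$ and $\bar\varphi(1)>0$. If $q_x>0$, then $\varphi_x(1)>0$, and $\Psi_{\omega_x}(1)\ge0$ by (11).

Thus, against probation, $\sigma^*$ obtains $a_2$ in every period from $\tau^*$ on. Sender cannot affect earlier play, so $\sigma^*$ is a best response in both states. Agent's payoff is $\mathbb E[\delta^{\tau^*}J_{\omega_0}(\Lambda_{\tau^*})]=W(\omega_0)$, so probation is a best response by (15).

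Finally, $\varphi(u_G,u_B)\le u_G/m$. Hence $\Psi_\omega(1)\ge0$ implies $u_G+w_G\ge mw_B$, which is the bound on posterior odds in (D).

**Step 5: Part (ii).** With $w_G=0$, we can write $\Pi(\alpha,\sigma)=R(\alpha)-w_Bv_B(\alpha,\sigma)$, where $R(\alpha)$ collects the terms from the unbiased Sender. A best response of Sender therefore minimizes $\Pi(\alpha,\cdot)$. By (15), no commitment gives Agent more than $W(\omega_0)$.

Let $(\alpha,\sigma)$ be any equilibrium, with Sender payoff $v$. The guarantee in Step 1 and (15) give
$$W(\omega_0)\le\Pi(\alpha,\sigma)\le\Pi(\alpha,\sigma^*)\le W(\omega_0).$$
So Agent's payoff is $W(\omega_0)$, and every term of the sum in (15) vanishes. Suppose $H$ consists only of activations of $a_1$ and $|H|<\tau^*$. Then $\Psi_{\omega(H)}(1)<0$, so $\alpha_2(H)=0$ by (10). Therefore $\alpha$ activates $a_1$ until $\tau^*$, and $A\le\delta^{\tau^*}$ almost surely.

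For the reverse inequality, take $w>w_B$. Steps 2 and 3 apply to the weights $(u_G,u_B,0,w)$. The Sender strategy they produce is feasible, so it earns at most $v$ against $\alpha$. Hence
$$R(\alpha)-wv\le W(u_G,u_B,0,w)=\mathbb E\big[(\varphi(u_GM,u_B)-w)^+\big].$$
At $w=w_B$ this relation holds with equality. Subtracting, dividing by $w-w_B$ and letting $w\downarrow w_B$ gives
$$v\ge\Pr\big(\varphi(u_GM,u_B)>w_B\big)=\Pr(M>s^*).$$
If $s^*$ is not a possible value of any $\Lambda_n$, the right side equals $\Pr(M\ge s^*)=\mathbb E\,\delta^{\tau^*}$. So $A=\delta^{\tau^*}$ almost surely against the biased Sender. That is, she obtains $a_2$ in every period from $\tau^*$ on.

Now take a history that she reaches with positive probability at or after $\tau^*$, and let $\omega$ be its equilibrium weights. Agent's continuation payoff is at most $U(u_G,u_B)-w_B=J_\omega(1)$. Starting a new probation would guarantee $W(\omega)$. By (10), $\Psi_\omega(1)\ge0$, and the bound on posterior odds follows as in Step 4.

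**Step 6: Part (iii).** Suppose such a history exists, and let $x'\ne x^\circ$ be the other realization. Extend the history indefinitely as follows. Append $x'$ whenever the biased Sender discloses it with positive conditional probability, and append silence otherwise. In the latter case, silence has conditional probability at least $1-\gamma e_B(x^\circ)>1-\hat\gamma$. She reaches each of these histories with positive probability, so Agent activates $a_2$ at all of them.

If $x'$ is appended infinitely often, then $u_G/u_B\to0$. Otherwise $u_G/w_B\to0$. Agent's continuation payoff is at most $u_G-(1-\delta)(u_B+w_B)$, which eventually becomes negative in either case. Activating $a_1$ forever yields zero, contradicting optimality. ∎

### A.4 Proof of Proposition 3

*Proof.* In state $G$, $\tau_s$ is finite almost surely, and a change of measure gives $P(s)=\mathbb E_G[1/\Lambda_{\tau_s}]$. With $\bar\lambda=\max_yf_G(y)/f_B(y)$, it follows that
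$$\frac1{\bar\lambda s}\le P(s)\le\frac1s\qquad(s\ge1).$$
So $\sup_n\Lambda_n$ has infinite mean, and $m\to\infty$ as $\delta\to1$ by monotone convergence.

We use Cramér's estimate (Feller, 1971, Section XII.5). If a random walk has bounded nonarithmetic increments $\xi$ with $\mathbb E\xi<0$ and $\mathbb Ee^\xi=1$, then the probability that it ever reaches $z$ is asymptotic to $ce^{-z}$ for some $c>0$. Applied to $\log\Lambda_n$, this gives $sP(s)\to c$ as $s\to\infty$.

Let $\rho=\mathbb E\sqrt{L_1}<1$. Since $I\le L_{T'}$ and $\iota\ge1-\delta$,
$$\mathbb E\sqrt{I/\iota}\le\frac{\sqrt{1-\delta}}{1-\rho}=:\eta_\delta\to0 .$$
From (2), and because the minimum of two nonnegative numbers is at most their geometric mean,
$$0\le\frac gm-\varphi(g,h)=\mathbb E\min\left\{\frac{gI}{m\iota},h\right\}\le\min\left\{h,\ \eta_\delta\sqrt{\frac{gh}{m}}\right\}. \tag{16}$$

*(i)* Substitute (16) into (3). The bound by $h$ gives $\varepsilon_Bs_0\le s^*\le s_0$. In particular, $s^*u_G/m\le u_B+w_B$. The other bound then gives
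$$\varepsilon_B\le s^*/s_0\le\varepsilon_B+\eta_\delta .$$
Since $s_0\to\infty$, Cramér's estimate yields $P(s^*)/P(s_0)\to1/\varepsilon_B$.

*(ii)* Let $Z=u_GM/m$ and $W^0(w)=\mathbb E[(Z-w)^+]$. Fix an equilibrium with Agent strategy $\alpha$ and Sender payoff $v$. The guarantee in Step 1 of A.3 does not use (1), so $R(\alpha)-w_Bv\ge W(\omega_0)$. By (16) and the bound $\Pr(Z\ge z)\le u_G/(mz)$,
$$W^0(w_B)-W(\omega_0)\le\eta_\delta\sqrt{u_B}\ \mathbb E\big[\sqrt Z\,\mathbf 1\{Z>w_B\}\big]\le\frac{2\eta_\delta u_G}{m}\sqrt{\frac{u_B}{w_B}}=o(1/m).$$

Next fix any $w>0$. The biased Sender can copy the report law of the unbiased Sender in $G$, and doing so earns her some $v'\le v$. Then
$$R(\alpha)-wv\le u_G\,\mathbb E_G[A]-wv'\le W^0(w).$$
The last step holds because the middle expression is the payoff of $\alpha$ in a problem with weights $(u_G,w)$ and uninformative reports. By Lemma 1 with $I\equiv1$, that problem has value $W^0(w)$. Combining these bounds,
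$$(w-w_B)\,v\ge\int_{w_B}^w\Pr(Z\ge z)\,dz-o(1/m). \tag{17}$$

For fixed $z>0$, put $s=mz/u_G$. Then $s\to\infty$ and $s=O(1/(1-\delta))$. Wald's identity gives $\mathbb E_G\tau_s=O(\log s)$, so
$$0\le P(s)-\Pr(M\ge s)=\mathbb E_G\left[\frac{1-\delta^{\tau_s}}{\Lambda_{\tau_s}}\right]\le\frac{(1-\delta)\,\mathbb E_G\tau_s}{s}=o(1/s).$$
Hence $m\Pr(Z\ge z)\to cu_G/z$, and this quantity is dominated by $u_G/z$. Multiplying (17) by $m$ gives
$$(w-w_B)\,mv\ge cu_G\log(w/w_B)-o(1).$$
Taking $\delta\to1$ and then letting $w$ approach $w_B$ from each side shows that $mv\to cu_G/w_B$. Since $mP(s_0)\to cu_G/(u_B+w_B)$, we conclude that $v/P(s_0)\to1/\varepsilon_B$. ∎
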